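\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{defi}{Definition}[section]
\newtheorem{theorem}[defi]{Theorem}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{lemma}[defi]{Lemma}
\newtheorem{cor}[defi]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[defi]{Remark}
\newtheorem{ex}[defi]{Example}
\newtheorem{alg}[defi]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\iu}{\mathrm{i}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the rank criterion for\\ feedback rectifiable pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the problem of giving two linear control systems a common basis of eigenvectors by state feedback.
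By a theorem of Honecker, Gernandt, Wulff, Trunk and Reger, this can be done with pairs of eigenvalues outside an exceptional set if and only if the coefficient matrix of a certain polynomial matrix has full row rank.
We give a short, self-contained proof.
Necessity follows by appending one row to a matrix pencil, and sufficiency by reading off one coefficient of a determinant.
The exceptional set is taken to be the set where the pencil loses rank, which corrects the explicit description of that set in the original proof.
The argument also shows that, when the criterion holds, almost every self-conjugate choice of eigenvalue pairs can be assigned.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A switched linear system may be unstable although each of its subsystems is stable.
This cannot happen if the subsystems have a common basis of eigenvectors, since the dynamics then splits into scalar equations, see \cite{Lib03}.
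Feedback rectification aims to produce such a basis by applying a separate state feedback to each subsystem.

For a single system, the eigenvectors that feedback can assign were determined in \cite{Moo76}, and they were described through an annihilator of the input matrix in \cite{KNV85}.
For switched systems, common eigenvectors are assigned in \cite{HB11,Hai16} in order to reach a simultaneous triangular form.
Feedback rectifiable pairs were introduced by Honecker, Gernandt, Wulff, Trunk and Reger \cite{HGW24}, who extended a third-order result of Wulff, Honecker and Reger.
Their main theorem \cite[Theorem~4.5]{HGW24} decides rectifiability over a dense set of eigenvalue pairs by the rank of one constant matrix, formed from the coefficients of a polynomial matrix $P(\lambda,\mu)$.
Data-driven variants of the problem are studied in \cite{SGHW26,GSHW26}.
In particular, \cite[Proposition~13]{SGHW26} treats prescribed real eigenvalues by means of Rado's theorem.

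The only proof of the rank criterion that we know of is the original one.
It rests on four auxiliary results of \cite{HGW24}: a spanning criterion (Proposition~3.3), a formula in three cases for the intersection of two subspaces (Proposition~4.1), the transfer of that formula from rational functions to a dense set of points (Proposition~4.3), and a lemma on the span of the values of $P$ (Lemma~4.4).

In this note we give a proof that uses none of them.
The saving comes from the observation that one never needs to know whether the value of $P$ at a point spans all assignable eigenvectors there.
For necessity it is enough that the rank of a matrix cannot grow when numbers are substituted for variables.
For sufficiency it is enough that the columns of $P$ are assignable, and that one determinant built from them has a nonzero coefficient.

The tools are known.
Writing the common eigenvectors as the kernel of a stacked matrix is done in \cite[Lemma~2]{HB11} and, essentially in the form used here, in \cite[Lemma~12]{SGHW26}.
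The feedback formula is that of \cite{KNV85}.
Using separate indeterminates to rule out cancellation in a determinant is a classical device, cf.\ \cite{Edm67}, and generic invertibility of eigenvector matrices is familiar from pole placement, see e.g.\ \cite{SPN13}.
Our contribution is the resulting proof of the criterion, together with the sharper statements that it yields.

Section~\ref{sec:prelim} states the problem and the feedback formula, Lemma~\ref{lem:F}.
This lemma and Theorem~\ref{thm:main} make up the whole argument, and Corollary~\ref{cor:original} restates the result in the terms of \cite{HGW24}.
The remaining sections are complements.
Section~\ref{sec:construction} gives a design procedure and treats non-real eigenvalues.
Section~\ref{sec:sets} shows by examples that two sets of eigenvalues in \cite{HGW24} need care.
The dense set in the main theorem must have the property stated in \cite[Proposition~4.3]{HGW24}, which the formula in the proof of that proposition does not always ensure.
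The sufficient condition \cite[Theorem~5.3]{HGW24} follows from our theorem under a density hypothesis, and it can fail without one.

Notation: $\F=\R(\lambda,\mu)$ is the field of real rational functions in two variables, and a subscript $\F$ marks ranks, kernels and images over this field.
Points of $\C^2$ are written $z=(\lambda,\mu)$ or $z_i=(\lambda_i,\mu_i)$, and kernels and images at such points are taken over $\C$.
For $D\subseteq\C^2$ we put $D_\R=D\cap\R^2$, and we call $D_\R$ \emph{somewhere dense} if its closure contains a non-empty open subset of $\R^2$.
The $j$-th unit vector is $e_j$, and $B^+$ is the Moore--Penrose inverse of $B$.

\section{Problem definition and preliminaries}
\label{sec:prelim}

\subsection{Problem definition}

Throughout, $A_q\in\R^{n\times n}$ and $B_q\in\R^{n\times p_q}$, $q=1,2$, are arbitrary.
We assume neither controllability nor any condition on $m_q:=\rk B_q$.
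For a piecewise constant signal $s$ with values in $\{1,2\}$, the feedback $u=F_{s(t)}x$ turns $\dot x=A_{s(t)}x+B_{s(t)}u$ into
\begin{align}\label{eq:closed}
	\dot x=(A_{s(t)}+B_{s(t)}F_{s(t)})x.
\end{align}

\begin{defi}[cf.\ {\cite[Definition~3.1]{HGW24}}]
	A tuple $(z_1,\ldots,z_n)\in(\C^2)^n$ is \emph{assignable} if there are $F_q\in\R^{p_q\times n}$ and a basis $v_1,\ldots,v_n$ of $\C^n$ with
	\begin{align}\label{eq:rect}
		(A_1+B_1F_1)v_i=\lambda_iv_i,\quad (A_2+B_2F_2)v_i=\mu_iv_i,\quad i=1,\ldots,n.
	\end{align}
	The pairs $(A_q,B_q)$ are \emph{feedback rectifiable over} $D\subseteq\C^2$ if $D^n$ contains an assignable tuple.
\end{defi}

\subsection{Preliminary results}

Put $Z_q:=I-B_qB_q^+$.
Since $B_qB_q^+B_q=B_q$, we have $\ker Z_q=\im B_q$ over every field containing $\R$.
We work with the pencil
\begin{align}\label{eq:H}
	H(\lambda,\mu):=\begin{bmatrix}Z_1(\lambda I-A_1)\\ Z_2(\mu I-A_2)\end{bmatrix}.
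\end{align}
The next lemma is the classical eigenvector assignment of \cite{Moo76,KNV85}, applied to both subsystems.

\begin{lemma}\label{lem:F}
	Let $z_1,\ldots,z_n\in\C^2$ and let $V=\begin{bmatrix}v_1&\cdots&v_n\end{bmatrix}\in\C^{n\times n}$ be invertible.
	Put $\Lambda_1=\diag(\lambda_1,\ldots,\lambda_n)$ and $\Lambda_2=\diag(\mu_1,\ldots,\mu_n)$.
	\begin{itemize}
		\item[\rm (a)] If \eqref{eq:rect} holds, then $H(z_i)v_i=0$ for all $i$.
		\item[\rm (b)] Suppose that $H(z_i)v_i=0$ for all $i$, and that the pairs $(z_i,v_i)$ are real or, more generally, are permuted by complex conjugation.
		Then \eqref{eq:rect} holds with the real matrices
		\begin{align}\label{eq:F}
			F_q:=B_q^+(V\Lambda_qV^{-1}-A_q),\quad q=1,2.
		\end{align}
	\end{itemize}
\end{lemma}

\begin{proof}
	(a) Multiply the equations in \eqref{eq:rect} by $Z_1$ and $Z_2$, respectively.

	(b) The matrix $G_q:=V\Lambda_qV^{-1}$ agrees with its complex conjugate on the basis $v_1,\ldots,v_n$, so it is real.
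	The hypothesis reads $Z_q(G_q-A_q)V=0$.
	Hence $G_q-A_q=B_qB_q^+(G_q-A_q)=B_qF_q$.
\end{proof}

Apart from this lemma we use two elementary facts.
First, the zero set of a nonzero polynomial in real variables has measure zero, and so contains no non-empty open set.
Second, every matrix $W$ over $\F$ satisfies
\begin{align}\label{eq:rank}
	\rk W(z)\leq\rk_\F W\quad\text{at each $z\in\C^2$ where $W$ is defined,}
\end{align}
with equality outside the zero set of some nonzero real polynomial.
Both parts of this statement hold because the rank is the largest order of a nonzero minor.

\section{The rank criterion for feedback rectifiability}
\label{sec:main}

Let
\begin{align}\label{eq:Omega}
	\rho:=\rk_\F H,\qquad \Omega:=\{z\in\C^2:\rk H(z)=\rho\}.
\end{align}
By the two facts above, $\Omega_\R$ is dense in $\R^2$.
Let $P\in\R[\lambda,\mu]^{n\times r}$ be any polynomial matrix with
\begin{align}\label{eq:P}
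	\im_\F P=\ker_\F H.
\end{align}
To obtain one, take finitely many vectors that span $\ker_\F H$ and clear their denominators.
Write
\begin{align}\label{eq:C}
	P(\lambda,\mu)=\sum_{k,l=0}^N C_{kl}\lambda^k\mu^l,\qquad
	C:=\begin{bmatrix}C_{00}&C_{01}&\cdots&C_{NN}\end{bmatrix}.
\end{align}

\begin{theorem}\label{thm:main}
	Let $\Omega$, $P$ and $C$ be as in \eqref{eq:Omega}--\eqref{eq:C}.
	Let $D\subseteq\Omega$ be such that $D_\R$ is somewhere dense, for instance $D=\Omega_\R$ or $D=\Omega$.
	Then the following are equivalent.
	\begin{itemize}
		\item[\rm (i)] The pairs $(A_q,B_q)$ are feedback rectifiable over $D$.
		\item[\rm (ii)] The spaces $\ker H(z)$, $z\in\Omega$, together span $\C^n$.
		\item[\rm (iii)] $\ker C^\top=\{0\}$.
		\item[\rm (iv)] There is a nonzero real polynomial $\Delta$ in $2n$ variables such that every $(z_1,\ldots,z_n)\in(\R^2)^n$ with $\Delta(z_1,\ldots,z_n)\neq0$ is assignable.
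	\end{itemize}
\end{theorem}

\begin{proof}
	(i)$\Rightarrow$(ii) is Lemma~\ref{lem:F}~(a).

	(ii)$\Rightarrow$(iii).
	Let $\alpha\in\R^n$ satisfy $\alpha^\top C=0$.
	Then $\alpha^\top P=0$.
	By \eqref{eq:P}, appending the row $\alpha^\top$ to $H$ does not change the kernel over $\F$, and so does not change the rank.
	For $z\in\Omega$, \eqref{eq:rank} now gives
	\[
	\rk\begin{bmatrix}H(z)\\ \alpha^\top\end{bmatrix}\leq\rho=\rk H(z).
	\]
	Thus $\alpha^\top$ vanishes on $\ker H(z)$ for every $z\in\Omega$, and (ii) forces $\alpha=0$.

	(iii)$\Rightarrow$(iv).
	Choose $n$ linearly independent columns $C_{k_il_i}e_{j_i}$, $i=1,\ldots,n$, of $C$, and put
	\begin{align}\label{eq:V}
		V:=\begin{bmatrix}P(z_1)e_{j_1}&\cdots&P(z_n)e_{j_n}\end{bmatrix},\qquad \Delta:=\det V.
	\end{align}
	The determinant is linear in each column, and the variables $\lambda_i,\mu_i$ occur in the $i$-th column only.
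	Hence the coefficient of $\prod_{i=1}^n\lambda_i^{k_i}\mu_i^{l_i}$ in $\Delta$ is
	\[
	\det\begin{bmatrix}C_{k_1l_1}e_{j_1}&\cdots&C_{k_nl_n}e_{j_n}\end{bmatrix}\neq0.
	\]
	At a real tuple with $\Delta\neq0$ the matrix $V$ is real and invertible.
	Its $i$-th column lies in $\ker H(z_i)$, because $HP=0$ is a polynomial identity.
	By Lemma~\ref{lem:F}~(b) the tuple is assignable.

	(iv)$\Rightarrow$(i).
	The closure of $(D_\R)^n$ contains a non-empty open set, so $\Delta$ does not vanish on all of $(D_\R)^n$.
\end{proof}

It remains to match the notation of \cite{HGW24}.
There the assignable eigenvectors are described by matrices $N_q$ with
\begin{align}\label{eq:N}
	\ker\begin{bmatrix}\lambda I-A_q&B_q\end{bmatrix}=\im\begin{bmatrix}N_q(\lambda)\\ M_q(\lambda)\end{bmatrix}.
\end{align}
This means that $\im N_q(\lambda)=\{v:(\lambda I-A_q)v\in\im B_q\}$.
Therefore
\begin{align}\label{eq:cap}
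	\im N_1(\lambda)\cap\im N_2(\mu)=\ker H(\lambda,\mu),
\end{align}
both at every point of $\C^2$ and over $\F$, where one may take $N_1=(\lambda I-A_1)^{-1}B_1$ and $N_2=(\mu I-A_2)^{-1}B_2$.

\begin{cor}[{\cite[Theorem~4.5 and Corollary~4.6]{HGW24}}]\label{cor:original}
	Let $Q\in\F^{n\times r}$ satisfy $\im_\F Q=\im_\F N_1\cap\im_\F N_2$.
	Let $P$ arise from $Q$ by clearing the denominators of each column, and let $C$ be as in \eqref{eq:C}.
	Let $D\subseteq\C^2$ be a set on which $Q$ is defined and
	\begin{align}\label{eq:pointwise}
		\im Q(\lambda,\mu)=\im N_1(\lambda)\cap\im N_2(\mu),
	\end{align}
	and let $D_\R$ be dense in $\R^2$.
	Such sets exist.
	For each of them, feedback rectifiability over $D_\R$, feedback rectifiability over $D$, and $\ker C^\top=\{0\}$ are equivalent.
\end{cor}

\begin{proof}
	By \eqref{eq:cap}, $P$ satisfies \eqref{eq:P} and $\rk_\F Q=n-\rho$.
	For $z\in D$ we have $\dim\ker H(z)=\rk Q(z)\leq n-\rho$, so $D\subseteq\Omega$.
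	Thus Theorem~\ref{thm:main} applies to $D_\R$ and to $D$.
	As for existence, outside the zero set of a nonzero real polynomial $Q$ is defined, $\rk Q(z)=n-\rho$ and $\rk H(z)=\rho$.
	At these points $HQ=0$ gives \eqref{eq:pointwise}.
\end{proof}

\begin{remark}
	The way in which $Q$ is computed plays no role above.
	For completeness we check that the particular matrix of \cite[Section~4]{HGW24} is covered.
	In the notation used there it equals $N_2X$, where, according to the case,
	\[
	X=I,\qquad X=0\qquad\text{or}\qquad X=\hat V\begin{bmatrix}-L_{21}^{-1}L_{22}\\ I\end{bmatrix}.
	\]
	Each time the columns of $X$ span the kernel of $L_2=R_2N_2$, where the lower block $R_2$ of the elimination matrix $R$ has kernel $\im_\F N_1$.
	Hence $\im_\F N_2X=\im_\F N_1\cap\im_\F N_2$.
\end{remark}

\section{Construction of a rectifying feedback}
\label{sec:construction}

The polynomial $\Delta$ also settles the assignment of non-real eigenvalues, up to a set of measure zero.

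\begin{prop}\label{prop:complex}
	Let $P$ and $C$ be as in \eqref{eq:P} and \eqref{eq:C}, assume $\ker C^\top=\{0\}$, and let $\nu$ be an integer with $0\leq2\nu\leq n$.
	Then the tuple
	\[
	(w_1,\bar w_1,\ldots,w_\nu,\bar w_\nu,z_{2\nu+1},\ldots,z_n)
	\]
	is assignable for almost all $w_1,\ldots,w_\nu\in\C^2$ and $z_{2\nu+1},\ldots,z_n\in\R^2$.
\end{prop}

\begin{proof}
	Regard $\det\begin{bmatrix}P(z_1)c_1&\cdots&P(z_n)c_n\end{bmatrix}$ as a polynomial in the variables $y_i=(z_i,c_i)\in\C^{2+r}$.
	It is nonzero, since $c_i=e_{j_i}$ turns it into $\Delta$ from \eqref{eq:V}.
	It stays nonzero under the invertible linear substitution
	\[
	y_{2k-1}=a_k+\iu b_k,\quad y_{2k}=a_k-\iu b_k,\quad k=1,\ldots,\nu.
	\]
	So it is nonzero for some real values of the $a_k$, $b_k$ and $y_{2\nu+1},\ldots,y_n$.
	Fix the $c_i$ accordingly.
	What is left is a nonzero polynomial in the $2n$ real parameters of the tuple.
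	Outside its zero set, Lemma~\ref{lem:F}~(b) applies with $v_i=P(z_i)c_i$, because $P$ has real coefficients.
\end{proof}

For real eigenvalues, the proof of Theorem~\ref{thm:main} is already a design procedure.

\begin{alg}\label{alg:F}
	Suppose that the pairs are feedback rectifiable over $\Omega$.
	\begin{itemize}
		\setlength{\itemindent}{2em}
		\item[\bfseries Step 1] Form $H$ and compute a polynomial matrix $P$ with \eqref{eq:P}.
		\item[\bfseries Step 2] Select $n$ independent columns $C_{k_il_i}e_{j_i}$ of $C$.
		\item[\bfseries Step 3] Pick $z_1,\ldots,z_n\in(-\infty,0)^2$ such that $V$ in \eqref{eq:V} is invertible. Almost every choice will do.
		\item[\bfseries Step 4] Compute $F_1$ and $F_2$ from \eqref{eq:F}.
	\end{itemize}
\end{alg}

In the coordinates $\xi=V^{-1}x$, the closed loop \eqref{eq:closed} becomes $\dot\xi=\Lambda_{s(t)}\xi$.
The diagonal entries are negative, so the system is exponentially stable, uniformly in the switching signal.

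\begin{ex}
	For the fourth-order system of \cite[Examples~3.5 and~5.5]{HGW24}, constant row operations and the removal of zero rows give
	\[
	H=\begin{bmatrix}0&-1&2&\lambda\\ \mu&0&-1&0\\ 0&-2&-1-\mu&\mu\end{bmatrix},\qquad
	P=\begin{bmatrix}2\lambda-\mu\\ -\mu(\lambda+2\mu+\lambda\mu)\\ \mu(2\lambda-\mu)\\ -\mu(\mu+5)\end{bmatrix}.
	\]
	Up to sign, the entries of $P$ are the maximal minors of $H$.
	Hence $\Omega$ omits only the points $(0,0)$ and $(-\tfrac52,-5)$, whereas the computation in \cite{HGW24} excludes three lines.
	The coefficients of $\lambda$, $\mu$, $\lambda\mu$ and $\lambda\mu^2$ in $P$ are $2e_1$, $-e_1-5e_4$, $-e_2+2e_3$ and $-e_2$.
	They are linearly independent, so Algorithm~\ref{alg:F} succeeds with $v_i=P(z_i)$ for almost all $z_1,\ldots,z_4\in(-\infty,0)^2$.
\end{ex}

\section{A note on the admissible sets of eigenvalues}
\label{sec:sets}

Property \eqref{eq:pointwise} is what \cite[Proposition~4.3]{HGW24} asserts of its dense set, and it is what the proof of the main theorem there uses.
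In two of its three cases, the proof of that proposition takes the set $\Omega_0$ of all $(\lambda,\mu)$ that are not poles of $Q$ and for which $\lambda$ is not an eigenvalue of $A_1$ and $\mu$ is not an eigenvalue of $A_2$.
By Theorem~\ref{thm:main}~(iv), the condition $\ker C^\top=\{0\}$ is sufficient for rectifiability over $\Omega_0\cap\R^2$ as well.
However, $\Omega_0$ may violate \eqref{eq:pointwise}, and then necessity can fail.

\begin{ex}\label{ex:diagonal}
	Let $n=3$, $A_1=A_2=e_1e_2^\top$ and $B_1=B_2=\begin{bmatrix}e_2&e_3\end{bmatrix}$.
	The nonzero rows of $H$ are $\begin{bmatrix}\lambda&-1&0\end{bmatrix}$ and $\begin{bmatrix}\mu&-1&0\end{bmatrix}$, so $\Omega=\{\lambda\neq\mu\}$.
	The elimination in \cite{HGW24} returns $Q=N_2e_2=\mu^{-1}e_3$.
	Thus $P=e_3$, $\ker C^\top\neq\{0\}$ and $\Omega_0=\{\lambda\mu\neq0\}$.
	On the other hand,
	\[
	F_1=F_2=\begin{bmatrix}-2&-3&0\\0&0&-3\end{bmatrix}
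	\]
	yields two equal closed-loop matrices with eigenvalues $-1,-2,-3$.
	So the pairs are feedback rectifiable over $\Omega_0\cap\R^2$.
\end{ex}

Points at which $H$ loses rank therefore cannot be admitted in general.
This agrees with the treatment of \cite[Example~5.6]{HGW24}, where the line $\lambda=\mu$ is removed and examined separately.

We turn to the sufficient condition \cite[Theorem~5.3]{HGW24}.
Call $z\in\C^2$ \emph{transversal} if $N_1(\lambda)$ and $N_2(\mu)$ in \eqref{eq:N} can be chosen with $p_1$ and $p_2$ columns and $\rk\begin{bmatrix}N_1(\lambda)&N_2(\mu)\end{bmatrix}=n$.
That theorem considers a set $\Theta$ of transversal points and assumes $m_1+m_2>n$.
It infers rectifiability over $\Theta$ whenever the spaces \eqref{eq:cap} at a self-conjugate family of $n$ points of $\Theta$ span $\C^n$.
We obtain this conclusion under a hypothesis on $\Theta$, and without self-conjugacy.

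\begin{cor}\label{cor:Theta}
	Let $\Theta$ be the set of all transversal points, or any subset of it with $\Theta_\R$ somewhere dense.
	If the spaces $\ker H(z)$, $z\in\Theta$, together span $\C^n$, then the pairs are feedback rectifiable over $\Theta_\R$, and hence over $\Theta$.
\end{cor}

\begin{proof}
	The kernel in \eqref{eq:N} is spanned by $p_q$ vectors exactly when $\begin{bmatrix}\lambda I-A_q&B_q\end{bmatrix}$ has rank $n$, that is, when $Z_q(\lambda I-A_q)$ has rank $\rk Z_q=n-m_q$.
	The kernels $\im N_1(\lambda)$ and $\im N_2(\mu)$ of the two blocks of $H(z)$ add up to $\C^n$ exactly when the row spaces of these blocks intersect trivially.
	So $z$ is transversal if and only if $\rk H(z)$ attains the upper bound $2n-m_1-m_2$.
	As $\Theta$ is non-empty, the set of all transversal points equals $\Omega$.
	Now apply the implication (ii)$\Rightarrow$(i) of Theorem~\ref{thm:main} with $D=\Theta_\R$.
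\end{proof}

For an arbitrary set $\Theta$ of transversal points, the pairs need not be rectifiable over $\Theta$.

\begin{ex}\label{ex:parity}
	Let $n=p_1=p_2=6$ and
	\[
	A_1=0,\quad B_1=I_6,\quad
	A_2=\begin{bmatrix}0&I_3\\0&0\end{bmatrix},\quad
	B_2=\begin{bmatrix}0&0\\0&I_3\end{bmatrix}.
	\]
	Then $m_1+m_2=9$, every point is transversal, and $\ker H(\lambda,\mu)$ is the space $U_\mu=\{(x,\mu x):x\in\C^3\}$.
	Let $\Theta$ consist of the six points $(\pm\iu,1)$, $(\pm2\iu,1)$, $(\pm\iu,2)$.
	This set is self-conjugate, and $U_1+U_2=\C^6$.
	If the pairs were rectifiable over $\Theta$, three of the common eigenvectors would span $U_1$.
	The real matrix $A_1+B_1F_1$ would then leave the three-dimensional real space $U_1\cap\R^6$ invariant, and so have a real eigenvalue.
	This is impossible, since all its eigenvalues lie in $\{\pm\iu,\pm2\iu\}$.
\end{ex}

\section{Conclusion}

On the set where the pencil $H$ has maximal rank, the criterion for feedback rectifiability follows from one rank inequality and one coefficient of a determinant.
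When the criterion holds, the same determinant tells the designer which columns of $P$ to use as eigenvectors, and it shows that almost all real choices of eigenvalues work.

The proofs of Lemma~\ref{lem:F} and Theorem~\ref{thm:main} do not depend on the number of subsystems.
Each further subsystem adds one variable and one block row to \eqref{eq:H}, and the argument is otherwise unchanged.

\end{document}
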